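# Equal Opportunity at Every Level of Benefit: Optimal Treatment Allocation by Censoring and Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal opportunity compares treatment rates across groups among patients whose expected survival gain exceeds a cutoff. A rule that is fair at one cutoff can be very unfair at another, so we ask which rules are fair at all cutoffs at once. They are exactly the rules obtained by artificially censoring each patient's gain, imputing it, and applying a group-blind rule to the imputed value. We determine the optimal allocation of a scarce treatment, and its survival value, at every fairness tolerance $\delta$. We then give a rank-based estimator whose fairness, averaged over the sample, holds at every sample size without smoothness assumptions. Its regret has order $(n\delta)^{-1/2}$ against the best $\delta$-fair rule and $(n\delta)^{-1}$ against the best exactly fair rule. Capped at one, both rates are minimax optimal wherever they are slower than $n^{-1/2}$.

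## 1 Introduction

### 1.1 Background

Wang et al. (2025) combine two devices to learn fair treatment rules from censored data. Given follow-up time $U$, event indicator $\Delta$, covariates $X$, sensitive attribute $S$ and treatment $A$, they first impute the survival time by

$$T^{\rm imp}=\Delta U+(1-\Delta)\,\widehat{\mathbb E}(T\mid X,S,A,T>U,U).\tag{1}$$

They then impose equal opportunity by matching group means among patients with conditional average treatment effect $\tau(X,S)>0$. They remark that other ranges of $\tau$ could be used.

When treatment is scarce, the range matters. One auditor may count any gain in survival, while another counts only gains above six months. We therefore ask: **which rules satisfy every such auditor, what do they cost, and can they be learned?** The answer links the two devices. The rules that are fair at every cutoff are precisely those given by a formula of the form (1).

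### 1.2 Related Works

Equal opportunity is due to Hardt et al. (2016). The version conditional on $\tau>0$ comes from Kim and Zubizarreta (2023). They and Wang et al. (2025) impose finitely many constraints on a score and bound the cost of fairness from above through Lagrange multipliers. We constrain the treatment probabilities themselves, at a continuum of cutoffs, and compute the cost exactly.

Bachmat and Livni Navon (2026) study the price of fairness under scarcity. Xian and Zhao (2024) post-process classifiers under finitely many linear constraints. Li et al. (2023) and Hou and Zhang (2024) give distribution-free guarantees for a fixed qualifying label. Chzhen and Schreuder (2022) use ranks to obtain demographic parity on average over the sample, and we adopt this type of guarantee. To our knowledge, simultaneous fairness over all qualifying cutoffs has not been studied.

The closest structural results concern signals independent of a protected attribute. Strack and Yang (2024) characterize these through reordered quantiles. He et al. (2021) show that a most informative one exists for a binary state, but need not exist with three states. Under our criterion one exists for a continuous state and any number of groups.

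Several tools are borrowed. Conditional-mean imputation goes back to Buckley and James (1979). The calculus of tail means and hazards appears in Efron and Johnstone (1990), and suprema in the hazard rate order in Müller and Scarsini (2006). Our recursion is a form of Skorokhod reflection. Its analysis uses the link between truncated variation and upcrossings in Łochowski (2015).

### 1.3 Contributions

1. We characterize all exactly fair rules and exhibit one fair score from which every other can be simulated (Theorem 3.1).
2. We solve the allocation problem at every tolerance (Theorem 3.2).
3. We give an estimator with finite-sample fairness and regret guarantees, together with a matching minimax lower bound (Theorems 3.3–3.5).
4. We show that error in the estimated treatment effect, including imputation error, enters only linearly (Theorem 3.6).

## 2 Methodology

### 2.1 Motivating Example

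Suppose the expected gain, in years, is uniform on $(0,1)$ in group 1 and has density $2(1-t)$ in group 2. A quarter of the patients can be treated. The best rule with equal opportunity at cutoff zero treats the top quarter of each group, using thresholds $3/4$ and $1/2$. Among patients who would gain more than six months, it treats all of group 2 and only half of group 1.

### 2.2 Problem Setup

Let $S\in\{1,\dots,L\}$ with $L\ge2$ and $p_s=\mathbb P(S=s)>0$. The potential survival times $T(0),T(1)$ are truncated at a horizon $h$. A patient's *benefit* is

$$B=\tau(X,S)=\mathbb E\{T(1)-T(0)\mid X,S\}.$$

Write $\bar F_s(c)=\mathbb P(B>c\mid S=s)$. Throughout, we assume:

**(A1)** In each group, $\bar F_s(0)>0$ and $B$ has a density $f_s$ on $(0,\infty)$.

Let $\omega_s$ be the upper endpoint of $B$ in group $s$, and let $\omega=\max_s\omega_s$. Define the hazard $\lambda_s=f_s/\bar F_s$ on $(0,\omega_s)$, with $\lambda_s=\infty$ afterwards, and put $\Lambda_s(c)=\int_0^c\lambda_s$.

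A *rule* $g(t,s)\in[0,1]$ is the probability of treatment given $B=t$ and $S=s$. Its *coverage* at cutoff $c\in[0,\omega_s)$ is

$$M_s^g(c)=\mathbb E\{g(B,S)\mid S=s,\ B>c\}.$$

Rules that use more of $X$ add nothing, because averaging them given $(B,S)$ preserves coverage and mean survival. We set $g=0$ on $\{B\le0\}$, where treatment cannot help. The survival value function is then

$$\mathcal V(g)=\mathbb E\,T(0)+\mathbb E\{Bg(B,S)\}=\mathbb E\,T(0)+\sum_sp_s\int_0^{\omega_s}\bar F_s(c)M_s^g(c)\,dc.\tag{2}$$

**Definition 2.1.** A rule is *$\delta$-fair* if $M_s^g(c)\le e^\delta M_r^g(c)$ for all groups $s,r$ and all $0\le c<\min(\omega_s,\omega_r)$.

Thus $\delta=0$ is exact fairness, and $e^{-\delta}=0.8$ imposes the 80% rule at every cutoff.

**Goal.** Fix a quota $q\in(0,1)$. Let $\mathcal G(\delta,q)$ contain the $\delta$-fair rules with $M_s^g(0)\le q$ for all $s$. We wish to solve

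$$\max_{g\in\mathcal G(\delta,q)}\mathcal V(g).\tag{P}$$

For $\delta=0$, the quotas are equivalent to a single overall capacity.

### 2.3 Proposed Framework

**Imputed benefit.** Put

$$\lambda_*=\min_s\lambda_s,\qquad \Lambda_*(c)=\int_0^c\lambda_*,\qquad H=e^{-\Lambda_*}.$$

Let $R$ have survival function $H$ on $[0,\omega)$, with any remaining mass at $\omega$.

For a patient with $B=t>0$ and $S=s$, draw an artificial event indicator with success probability $\lambda_*(t)/\lambda_s(t)$. On success, set $B^{\rm imp}=t$. Otherwise regard the benefit as censored at $t$, and draw $B^{\rm imp}$ from the law of $R$ given $R>t$.

**Positive tolerance.** A *route* to $(s,c)$ consists of points $0=t_0\le\dots\le t_{N+1}=c$ and groups $s_0,\dots,s_N=s$, with $t_{i+1}<\omega_{s_i}$. It has $N+1$ legs and $N$ switches. Charging $\delta$ for each switch, the least cost of a route is

$$\Lambda_s^\delta(c)=\inf_{\rm routes}\Big[\sum_{i=0}^N\{\Lambda_{s_i}(t_{i+1})-\Lambda_{s_i}(t_i)\}+\delta N\Big].\tag{3}$$

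With $\phi(y)=\min(1,qe^y)$ and the convention $0/0=0$, define

$$M_s^\delta=\phi(\Lambda_s^\delta),\qquad g_\delta(t,s)=M_s^\delta(t)-\frac{(M_s^\delta)'(t)}{\lambda_s(t)}.\tag{4}$$

### 2.4 Estimation

Although (4) involves hazards, our estimator needs no density estimate. Take independent samples $B_{s1},\dots,B_{sn_s}$ from the groups. For now the function $\tau$ is known and only its distribution is unknown. Section 3.4 treats estimated $\tau$.

Let $Y_s(t)=\#\{i:B_{si}\ge t\}$. Start from $m_s(0)=q$ and sweep upwards through the positive observations. For every $t>0$, with $1/0=\infty$, put

$$m_s^+(t)=\min\Big\{\Big(1+\frac1{Y_s(t)}\Big)m_s(t-),\ \ e^\delta\min_{r\ne s}m_r(t-),\ \ 1\Big\}.\tag{5}$$

The step function $m_s$ jumps to $m_s^+(t)$ at each observation $t$ of group $s$ and is constant otherwise. A new patient is treated with probability

$$\widehat g(t,s)=m_s(t-)-Y_s(t)\{m_s^+(t)-m_s(t-)\}.\tag{6}$$

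The computation requires one sort and one pass through the data.

## 3 Theoretical Properties

### 3.1 Characterization of Fair Rules

**Theorem 3.1.** *Under (A1), the following hold on $\{B>0\}$.*

*(i) Given $S=s$ and $B>c$, where $0\le c<\omega_s$, the score $B^{\rm imp}$ has the law of $R$ given $R>c$.*

*(ii) A rule is exactly fair if and only if, for some $u:(0,\omega]\to[0,1]$ and almost every value $(t,s)$ of $(B,S)$,*

$$g(t,s)=\frac{\lambda_*(t)}{\lambda_s(t)}\,u(t)+\Big(1-\frac{\lambda_*(t)}{\lambda_s(t)}\Big)\mathbb E\{u(R)\mid R>t\}.\tag{7}$$

*(iii) A real-valued randomized score $W$ is independent of $S$ given $\{B>c\}$, for every $c\in[0,\omega)$, if and only if some Markov kernel $Q$ satisfies*

$$\mathbb P(W\in\cdot\mid B,S)=\mathbb E\{Q(\cdot\mid B^{\rm imp})\mid B,S\}.$$

Formula (7) is the imputation (1) for the outcome $u(R)$, averaged over the artificial indicator. Group membership enters only through the censoring mechanism.

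Part (iii) says that $B^{\rm imp}$ is the most informative fair score in Blackwell's order. It can be published once, and it is then optimal among fair scores for every utility and capacity.

Upper tails cannot usefully be replaced by all intervals. Suppose two groups have finite, positive and different hazards almost everywhere on $(0,\omega)$. Parity on short intervals forces them to share the same $g$. Equation (8) below then forces $M=g$ and $M'=0$, which leaves only the uniform lottery.

### 3.2 Trade-off between Fairness and Survival Value Function

**Theorem 3.2.** *Under (A1), for every $\delta\ge0$, the rule $g_\delta$ belongs to $\mathcal G(\delta,q)$ and has coverage $M_s^\delta$. Every $g\in\mathcal G(\delta,q)$ satisfies $M_s^g(c)\le M_s^\delta(c)$ for all $s$ and $c$. Hence $g_\delta$ solves (P), and*

$$\mathcal V(g_\delta)=\mathbb E\,T(0)+\sum_sp_s\int_0^{\omega_s}\bar F_s(c)\min\{1,qe^{\Lambda_s^\delta(c)}\}\,dc.$$

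*For $\delta=0$, we have $M_s^0=\phi(\Lambda_*)$. If $H(k)=q$ for some $k<\omega$, then $g_0$ treats exactly when $B^{\rm imp}>k$.*

One rule is therefore best for every group at every cutoff. Its log coverage is concave in $\delta$, because (3) is an infimum of affine functions.

### 3.3 Properties of the Estimated Rule

Let $\bar g=\mathbb E\widehat g$ be the *mean rule*. Its coverage is the probability that a new patient is treated, averaged over the sample as in conformal prediction.

**Theorem 3.3.** *Under (A1), for all sample sizes and all $\delta\ge0$, we have $0\le\widehat g\le1$ and $\bar g\in\mathcal G(\delta,q)$. Moreover, $m_s\le e^\delta m_r$ always holds, $M_s^{\bar g}=\mathbb E\,m_s$, and*

$$\mathbb E\sup_{0\le c<\omega_s}\bar F_s(c)^2\{M_s^{\widehat g}(c)-m_s(c)\}^2\le\frac{18}{n_s+1}.$$

The last bound controls the realized rule at all cutoffs, without a logarithmic factor. To bound regret, we need each group to have some mass above the optimal cutoff.

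**(A2)** There is $k<\min_s\omega_s$ with $H(k)=q$.

**Theorem 3.4.** *Assume (A1)–(A2), and let $v=\sum_s\{(n_s+1)\bar F_s(k)\}^{-1}$. For $0\le\delta_0\le\delta$,*

$$\mathcal V(g_{\delta_0})-\mathbb E\mathcal V(\widehat g)\le\mathbb E(B_+)\Big[3\sqrt v+\min\Big\{\frac{v}{2(\delta-\delta_0)},\ \Big(1+\log\frac1q\Big)\sqrt{\frac v\delta}\Big\}\Big].$$

For the lower bound, let $\mathcal P$ contain the populations with two equally likely groups whose benefits lie in $[0,1]$, with densities between $1/2$ and $2$. Take $q=1/2$ and $n$ observations per group.

Call a procedure *$\delta$-valid* if its mean rule lies in $\mathcal G(\delta,1/2)$ for every population in $\mathcal P$. Define

$$\mathfrak R_n(\delta,\delta_0)=\inf_{\delta\text{-valid }\widehat g}\ \sup_{\mathcal P}\ \{\mathcal V(g_{\delta_0})-\mathbb E\mathcal V(\widehat g)\}.$$

**Theorem 3.5.** *For $0\le\delta_0\le\delta$, let*

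$$r_n=\min\Big\{1,\ \frac1{\sqrt{n\delta}},\ \frac1{n(\delta-\delta_0)}\Big\}.$$

*There are absolute constants $c,C>0$ such that, whenever $r_n\ge Cn^{-1/2}$,*

$$c\,r_n\le\mathfrak R_n(\delta,\delta_0)\le C\,r_n.$$

*The estimator (6) attains the upper bound.*

Together with Theorem 3.4, this shows that vanishing worst-case regret is possible if and only if $n\delta\to\infty$. The mean rule can thus be held to a tolerance far below the sampling error $n^{-1/2}$. For $n^{-1}\ll\delta\ll n^{-1/2}$, the product of the tolerance and the minimax regret against $g_0$ has order $1/n$.

### 3.4 Effect of Imputation Error

In practice, $\tau$ is fitted on a separate censored sample, on which we condition.

**(A3)** The estimate $\widehat B=\widehat\tau(X,S)$ satisfies (A1) and $|\widehat B-B|\le\eta$ almost surely. In each group, $B$ has a density on $\mathbb R$ bounded by $D$.

For a regression on the imputed times (1), one may take $\eta$ to be the sum of the sup-norm regression and imputation errors.

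**Theorem 3.6.** *Assume (A1)–(A3). Let $\kappa=\min_s\bar F_s(k)$ and $n=\min_sn_s$. Construct and apply (6) with $\widehat B$ in place of $B$, using*

$$\max\{128D\eta/\kappa,\ n^{-1/2}\}\le\delta\le1.$$

*With coverage measured by the true benefit, $M_s^{\bar g}(0)\le q+2D\eta/\kappa$ and*

$$|M_s^{\bar g}(c)-M_r^{\bar g}(c)|\le\delta+2D\eta\{\bar F_s(c)^{-1}+\bar F_r(c)^{-1}\}.$$

*Moreover, $\mathcal V(g_0)-\mathbb E\mathcal V(\widehat g)\le Ch\delta$, where $C$ depends only on $L$ and $\kappa$.*

Regret, and unfairness at cutoffs up to $k$, are therefore both $O(\eta+n^{-1/2})$ for the smallest permitted $\delta$. We do not claim that the dependence on $\eta$ is optimal.

## 4 Numerical Illustration

Return to Section 2.1, with equally large groups. Here $\lambda_2=2\lambda_1$, so $\Lambda_1^\delta=\Lambda_1$ and $\Lambda_2^\delta=\min(2\Lambda_1,\Lambda_1+\delta)$.

The exactly fair optimum treats everyone with $B>3/4$. It also treats a patient of group 2 with $B=t\le3/4$ with probability $1/\{8(1-t)\}$. Theorem 3.2 gives

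$$\mathcal V(g_\delta)-\mathbb E\,T(0)=\frac{15}{64}-\frac{e^{-\delta}}{16}-\frac{e^{3\delta}}{768},\qquad0\le\delta\le\log2.$$

The following values are calculated from the model.

| Rule | Worst coverage ratio | Mean gain (years) |
|---|---|---|
| Uniform lottery | 1 | 0.104 |
| Optimal exactly fair rule | 1 | 0.171 |
| Optimal rule under the 80% criterion | 0.8 | 0.182 |
| Group-specific thresholds | 0.5 | 0.193 |

Exact fairness at all cutoffs keeps three quarters of the advantage of group-specific thresholds over the lottery.

## 5 Conclusion

Requiring equal opportunity at every cutoff leaves exactly the rules generated by censoring and imputation. The optimal rule and its value are explicit, and it can be learned at the minimax rate without smoothness.

The solution also exposes a cost that practitioners should weigh: the optimal rule sometimes treats a patient with small benefit while passing over one with larger benefit in the same group. The sharp dependence of regret on the number of groups remains open.

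# Appendix

## A Standard Facts

Let $N_s(t)=\#\{i:0<B_{si}\le t\}$. We use the filtration generated by $\mathbb 1\{B_{ri}\le u\}$ for $0\le u\le t$ and all $r,i$.

**(F1)** For bounded predictable $J$, the process $\int_0^tJ\,(dN_s-Y_s\lambda_s\,du)$ is a mean-zero martingale on $[0,\omega_s]$, with second moment $\mathbb E\int_0^tJ^2Y_s\lambda_s\,du$ (Andersen et al., 1993, Chapter II).

**(F2)** Since $Y_s(t)$ is binomial, $\mathbb E\{Y_s(t)+1\}^{-1}\le\{(n_s+1)\bar F_s(t)\}^{-1}$.

**(F3)** Let $\zeta$ be a right-continuous square-integrable martingale on $[0,k]$ with $\zeta(0)=0$. Let $U_y$ count its upcrossings from below $y$ to above $y+\gamma$. Doob's inequalities (Durrett, 2019, Chapter 4, applied on refining grids) give

$$\mathbb E\sup_t\zeta(t)^2\le4\,\mathbb E\zeta(k)^2,\qquad\gamma\,\mathbb EU_y\le\mathbb E\{\zeta(k)-y\}_+-(-y)_+.$$

## B Proofs

**Lemma B.1.** *The coverage $M=M_s^g$ is locally absolutely continuous on $[0,\omega_s)$, and*

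$$M'=\lambda_s\{M-g(\cdot,s)\}\quad\text{a.e.}\tag{8}$$

*Conversely, a locally absolutely continuous $M:[0,\omega_s)\to[0,1]$ with $0\le M'\le\lambda_sM$ is the coverage of the rule $M-M'/\lambda_s$.*

*Proof.* Differentiate $\bar F_s(c)M(c)=\int_c^{\omega_s}gf_s$ to obtain (8). For the converse, the proposed rule lies in $[0,1]$ and satisfies $(\bar F_sM)'=-gf_s$. Integrate, using $\bar F_sM\to0$ at $\omega_s$. ∎

### Proof of Theorem 3.1

(i) Let $C_s$ be independent of $R$, with survival function $e^{\Lambda_*-\Lambda_s}$ on $[0,\omega_s)$ and any remaining mass at $\omega_s$. Then $U=\min(R,C_s)$ has survival function $e^{-\Lambda_s}$.

The subdensities of $U$ on $\{R\le C_s\}$ and $\{R>C_s\}$ are $\lambda_*e^{-\Lambda_s}$ and $(\lambda_s-\lambda_*)e^{-\Lambda_s}$. On the second event, given $U=t$, the variable $R$ has its law conditional on $R>t$.

Hence $(U,R)$ has the law of $(B,B^{\rm imp})$ given $S=s$ and $B>0$. Since $\{U>c\}=\{R>c,\ C_s>c\}$, independence proves (i).

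(ii) The right side of (7) is $\mathbb E\{u(B^{\rm imp})\mid B=t,S=s\}$, so it is exactly fair by (i).

Conversely, let $g$ be exactly fair, with common coverage $M$ on $[0,\omega)$. Let $s(t)$ be the least index minimizing $\lambda_s(t)$, and put $u(t)=g(t,s(t))$. By (8), $M'=\lambda_*(M-u)$. Therefore

$$H(c)M(c)=\int_c^\omega u\lambda_*H\,dt+\lim_{t\uparrow\omega}H(t)M(t).\tag{9}$$

If $H(\omega-)=0$, the limit vanishes. Otherwise (9) shows that $M(\omega-)$ exists, and we take it as $u(\omega)$. In both cases, $M(c)=\mathbb E\{u(R)\mid R>c\}$.

Where $0<\lambda_s<\infty$, equation (8) now gives $g=M-(\lambda_*/\lambda_s)(M-u)$, which is (7).

(iii) Sufficiency follows from (i). For necessity, let $K(\cdot\mid t,s)$ be the conditional law of $W$. For each Borel set $E$, the rule $K(E\mid t,s)$ is exactly fair. The construction in (ii) represents it through $Q(E\mid t)=K(E\mid t,s(t))$ for $t<\omega$.

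If $H(\omega-)>0$, the construction also defines $Q(E\mid\omega)$ as a limit of probabilities. Equation (9) at $c=0$ shows that this set function is countably additive. Thus $Q$ is a Markov kernel. ∎

### Proof of Theorem 3.2

Let $g\in\mathcal G(\delta,q)$ and follow its coverage along any route. The coverage starts at no more than $q$. Since $\bar F_sM_s^g$ is nonincreasing, a leg from $u$ to $t$ in group $s$ multiplies it by at most $e^{\Lambda_s(t)-\Lambda_s(u)}$. A switch multiplies it by at most $e^\delta$. Taking the infimum over routes gives $M_s^g\le M_s^\delta$.

For attainment, observe that for $u\le t<\omega_s$,

$$0\le\Lambda_s^\delta(t)-\Lambda_s^\delta(u)\le\Lambda_s(t)-\Lambda_s(u).$$

The upper bound follows by extending the last leg. For the lower bound, cut a route at $u$ and switch to $s$ if necessary. In that case, a discarded switch pays for the new one. Lemma B.1 therefore applies to $M_s^\delta$.

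Appending a leg of length zero gives $\Lambda_s^\delta\le\Lambda_r^\delta+\delta$, and $\Lambda_s^\delta(0)=0$. Hence $g_\delta\in\mathcal G(\delta,q)$, and (2) gives its optimality and value.

Every route to $(s,c)$ costs at least $\Lambda_*(c)$, so $M_s^0\ge\phi(\Lambda_*)$. By (8), the common coverage of $g_0$ satisfies $M'\le\lambda_*M$, which gives the reverse inequality. Finally, Theorem 3.1(i) shows that treating when $B^{\rm imp}>k$ has coverage $\min\{1,q/H(c)\}$. ∎

### Proof of Theorem 3.3

There are almost surely no ties among the positive observations. Induction in (5) shows that each $m_s$ is nondecreasing, with $m_s\le1$ and $m_s\le e^\delta m_r$.

Thus $j_s(t)=m_s^+(t)-m_s(t-)$ is predictable, lies in $[0,1]$, and satisfies $Y_s(t)j_s(t)\le m_s(t-)$. In particular, $0\le\widehat g\le1$.

Define the martingale

$$\xi(t)=\int_0^t\bar F_s\,j_s\,(dN_s-Y_s\lambda_s\,du).$$

Since $dm_s=j_s\,dN_s$, equation (6) gives $d(\bar F_sm_s)=-\widehat gf_s\,dt+d\xi$. Integrating over $(c,\omega_s)$ yields

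$$\bar F_s(c)\{M_s^{\widehat g}(c)-m_s(c)\}=\xi(\omega_s)-\xi(c).$$

Taking expectations gives $M_s^{\bar g}=\mathbb E\,m_s$. Hence $\bar g\in\mathcal G(\delta,q)$.

Because $Y_sj_s^2\le2/(Y_s+1)$, facts (F1) and (F2) give $\mathbb E\xi(\omega_s)^2\le2/(n_s+1)$. By (F3), the $L^2$ norm of $\sup_c|\xi(\omega_s)-\xi(c)|$ is at most $3\|\xi(\omega_s)\|_2$. ∎

### Proof of Theorem 3.4

**Step 1: empirical routes.** Put

$$\widehat\Lambda_s(t)=\int_0^t\log(1+1/Y_s)\,dN_s=\log\frac{Y_s(0+)+1}{Y_s(t+)+1}.$$

For $c\le k$, define $\widehat\Lambda_s^\delta(c)$ by (3) with $\widehat\Lambda$ in place of $\Lambda$. We claim that

$$m_s(c)\ge\phi\{\widehat\Lambda_s^\delta(c)\}.\tag{10}$$

Indeed, by induction over the observations, either $m_s(c)=1$ or $\log\{m_s(c)/q\}$ is the empirical cost of some route. Extending a leg between its group's observations costs nothing. At an observation $t$ of group $s$, the first term of (5) extends the route for $s$. The second extends a route for another group, which has no observation at $t$, and then switches to $s$.

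**Step 2: noise along routes.** Write $\Lambda_s-\widehat\Lambda_s=A_s+\zeta_s$, where

$$A_s(t)=\int_0^t\{1-Y_s\log(1+1/Y_s)\}\lambda_s\,du$$

and $\zeta_s$ is a martingale. The logarithm is read as zero when $Y_s=0$. The process $A_s$ is nondecreasing. For $y\ge1$,

$$\frac1{y+1}\le\log(1+1/y)\le\frac1{\sqrt{y(y+1)}}.$$

By (F1) and (F2), both $\mathbb EA_s(k)$ and $\mathbb E\zeta_s(k)^2$ are therefore at most

$$\int_0^k\frac{\lambda_s}{(n_s+1)\bar F_s}\,dt\le\frac1{(n_s+1)\bar F_s(k)}.$$

Fix $\gamma>0$, and let $U_{s,y}$ count the upcrossings of $\zeta_s$ as in (F3). For any disjoint intervals $(u_i,t_i]\subset[0,k]$,

$$\sum_i\{\zeta_s(t_i)-\zeta_s(u_i)-\gamma\}_+=\int\#\{i:\zeta_s(u_i)<y<\zeta_s(t_i)-\gamma\}\,dy\le\int U_{s,y}\,dy.$$

Integrating (F3) over $y$ bounds the expectation of the right side by $\mathbb E\zeta_s(k)^2/(2\gamma)$.

For a route ending at or before $k$, add the increments of $\Lambda-\widehat\Lambda$ along its legs and subtract $\gamma N$. Let $\Xi_\gamma\ge0$ be the supremum of this quantity. A route has $N+1$ legs, so the preceding bounds give $\mathbb E\Xi_\gamma\le v+\gamma+v/(2\gamma)$.

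Since $\Xi_\gamma$ is nonincreasing in $\gamma$, we may apply this bound at $\min(\gamma,\sqrt{v/2})$ to obtain

$$\mathbb E\Xi_\gamma\le v+\sqrt{2v}+\frac v{2\gamma}.\tag{11}$$

**Step 3: comparison.** The function $\phi$ is nondecreasing and 1-Lipschitz. For $0<\gamma\le\delta$ and $c\le k$, (10) therefore gives

$$m_s(c)\ge M_s^{\delta-\gamma}(c)-\Xi_\gamma.$$

This extends to $c>k$, since $m_s$ is nondecreasing and $M_s^{\delta-\gamma}(k)=1$.

Regret never exceeds $\mathbb E(B_+)$, so we may assume $v\le1$. Then $v+\sqrt{2v}\le3\sqrt v$. If $\delta>\delta_0$, taking $\gamma=\delta-\delta_0$ and using (2) proves the first bound.

For the second, (3) gives $\Lambda_s^{\delta-\gamma}\ge(1-\gamma/\delta)\Lambda_s^\delta$. As $\phi$ is constant beyond $\log(1/q)$, and $M_s^\delta\ge M_s^{\delta_0}$,

$$M_s^{\delta-\gamma}\ge M_s^{\delta_0}-(\gamma/\delta)\log(1/q).$$

Take $\gamma=\sqrt{v\delta}$ if $v\le\delta$. If $v>\delta$, the second bound is trivial. ∎

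### Proof of Theorem 3.5

**Upper bound.** On $\mathcal P$, we have $\lambda_s(t)\ge1/\{4(1-t)\}$. Thus (A2) holds with $k\le15/16$, so $\bar F_s(k)\ge1/32$ and $v\le64/n$. Apply Theorems 3.3 and 3.4, together with the trivial bound of one.

**Construction for the lower bound.** Assume $nr_n^2\ge80000$. Set

$$a=r_n/100,\qquad J=\lceil na^2/8\rceil,\qquad\ell=1/(8J).$$

Then $1/2\le n\ell a^2\le1$, and the definition of $r_n$ gives

$$a\le0.01,\qquad\ell\ge5000\,\delta,\qquad a\ell\ge50(\delta-\delta_0).\tag{12}$$

Divide $[0,1/4]$ into $J$ blocks of length $2\ell$. Let $I_j$ be the middle half of block $j$. Group 1 is uniform, so $\lambda_1(t)=1/(1-t)$. Define

$$\lambda^\circ=\begin{cases}\lambda_1+2\delta_0/\ell&\text{on }\bigcup_jI_j,\\ \lambda_1-2\delta_0/\ell&\text{on the rest of }[0,1/4],\\ \lambda_1&\text{on }(1/4,1).\end{cases}$$

Its integral $\Lambda^\circ$ satisfies $|\Lambda^\circ-\Lambda_1|\le\delta_0$, and $\Lambda^\circ=\Lambda_1$ beyond $1/4$.

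For $\theta\in\{0,1,2\}^J$, give group 2 the hazard $\lambda_2=(1+a)^{\theta_j}\lambda^\circ$ on $I_j$, and $\lambda_2=\lambda^\circ$ elsewhere. On $[0,1/4]$ we have $0.99\le\lambda^\circ\le1.34$ and $\lambda_2\le1.4$. Also,

$$z(\theta):=\int(\lambda_2-\lambda^\circ)\le3a\ell\,\#\{j:\theta_j\ne0\}\le3a/8.$$

Hence $0.7\le f_2\le1.4$, and all these populations belong to $\mathcal P$.

Put $\pi=10^{-7}$. Suppose that some $\delta$-valid procedure $\widehat g$ has regret at most $\pi a$ throughout $\mathcal P$. Define

$$G_j=\int_{I_j}\widehat g(t,2)\,dt\ge0.$$

**Small regret limits treatment at low benefit.** By Lemma B.1, the functions $\phi(\Lambda_1)$ and $\phi(\Lambda^\circ)$ are the coverages of a rule in $\mathcal G(\delta_0,1/2)$. By (2), its gain is $\frac3{16}(1+e^{-z})\ge\frac38-z$.

On the other hand, $\mathbb E\bar g\le1/2$ and $\mathbb E(B-\frac12)_+\le1/8$. Therefore

$$\mathbb E(B\bar g)\le\tfrac38-\mathbb E\big[\,|B-\tfrac12|\;|\bar g-\mathbb 1\{B>\tfrac12\}|\,\big].$$

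The last expectation is consequently at most $\pi a+z$. Restricting it to group 2 and $B\le1/4$ gives

$$\sum_j\mathbb E_\theta G_j\le16\{\pi a+z(\theta)\}.\tag{13}$$

Restricting it to group 2 and $B>3/4$ gives

$$\int_{3/4}^1\bar gf_2\ge e^{-z}/4-8(\pi a+z)\ge1/5.$$

Thus $M_2^{\bar g}\ge1/5$ on $[0,1/4]$. By fairness, $M_1^{\bar g}$ is also positive there.

**Fairness forces treatment when $\theta_j=1$.** By (8), on $[0,1/4]$,

$$\{\log(M_2^{\bar g}/M_1^{\bar g})\}'\ge\lambda_2-\lambda_1-7\,\bar g(\cdot,2).$$

The logarithm stays in $[-\delta,\delta]$. If $\theta_j=1$, integration over $I_j$ gives $2\delta\ge2\delta_0+a\ell-7\,\mathbb E_\theta G_j$. By (12),

$$\mathbb E_\theta G_j\ge a\ell/8\qquad\text{whenever }\theta_j=1.\tag{14}$$

**Change of measure.** Fix all coordinates except $\theta_j$, and let $f^{(i)}$ be the density of group 2 when $\theta_j=i$. From $f=\lambda e^{-\Lambda}$,

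$$\frac{f^{(1)}(t)}{\sqrt{f^{(0)}(t)f^{(2)}(t)}}=\exp\Big\{\frac{a^2}2\int_{I_j\cap[0,t]}\lambda^\circ\Big\}.$$

The corresponding ratio for the whole sample is at most $e^{0.67n\ell a^2}<2$.

Now draw the coordinates of $\theta$ independently, equal to $2$ with probability $\pi$ and to $0$ otherwise. Let $u_{j,i}$ be the average of $\mathbb E_\theta G_j$ after coordinate $j$ is reset to $i$, and put $u_i=\sum_ju_{j,i}$.

The likelihood bound and Cauchy–Schwarz give $u_1\le2\sqrt{u_0u_2}$. The prior mean of $z$ is at most $\pi a$, so (13) gives

$$2\sqrt{\pi(1-\pi)u_0u_2}\le(1-\pi)u_0+\pi u_2\le32\pi a.$$

Hence $u_1\le32a\sqrt{\pi/(1-\pi)}<a/64$. But (14) gives $u_1\ge Ja\ell/8=a/64$, a contradiction. Thus $\mathfrak R_n(\delta,\delta_0)\ge\pi r_n/100$. ∎

### Proof of Theorem 3.6

Let $m_s$ be computed from the estimated benefits. Theorem 3.3 gives, for every $c\ge0$,

$$\mathbb E\big[\{\bar g(\widehat B,s)-\mathbb E\,m_s(c)\}\,\mathbb 1\{\widehat B>c\}\mid S=s\big]=0.$$

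The events $\{\widehat B>c\}$ and $\{B>c\}$ differ with conditional probability at most $2D\eta$. Therefore

$$\bar F_s(c)\,|M_s^{\bar g}(c)-\mathbb E\,m_s(c)|\le2D\eta.\tag{15}$$

The quota and fairness bounds follow from $m_s(0)=q$ and $|m_s-m_r|\le\delta$.

For regret, let $Y_s$ and $\Xi_\gamma$ refer to the sampled patients' true benefits, and let $\widehat Y_s$ refer to their estimated benefits. Put $w=\kappa\delta/64\ge2D\eta$.

Up to a null set, every window $[t-\eta,t+\eta]$ lies in one of $\lceil1/w\rceil$ fixed quantile intervals of group $s$, each of probability at most $2w$. Consider the event that, for every $s$, each such interval contains at most $4wn_s$ observations and $Y_s(k+)\ge\kappa n_s/2$. By Chernoff's bounds and $n\ge\delta^{-2}$, it fails with probability at most

$$L\{(2/w)e^{-2wn/3}+e^{-\kappa n/8}\}\le C\delta.$$

On this event, for $0\le t\le k$,

$$\frac{|\widehat Y_s(t+)-Y_s(t+)|}{Y_s(t+)+1}\le\frac\delta8,\qquad\Big|\log\frac{\widehat Y_s(t+)+1}{Y_s(t+)+1}\Big|\le\frac\delta4.$$

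Using estimated benefits thus changes the empirical cost of each leg by at most $\delta/2$. The switching charges absorb this change on all but one leg, leaving $\delta/2$ per switch. By (10),

$$m_s(c)\ge M_s^0(c)-\Xi_{\delta/2}-\delta/2.$$

This holds first for $c\le k$, and then for all $c$ by monotonicity. Since $v\le L\delta^2/\kappa$, (11) gives $\mathbb E\,m_s\ge M_s^0-C\delta$.

Now integrate as in (2), using (15). Treating patients with $B\le0<\widehat B$ costs at most a further $hD\eta$. The regret is therefore at most $Ch\delta+3hD\eta$, and $3D\eta\le\delta$. ∎
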